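# Optimal sequential sampling for the stochastic wave equation observed along a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave speed of the linear stochastic wave equation on $\mathbb R^d$, driven by Riesz noise with known exponent $\beta$, is estimated from $N$ exact point evaluations. The locations lie on one spatial line. Otherwise, locations and times are arbitrary and may depend on earlier observations. For $d\ge2$ the minimax error over all such designs is $N^{-\kappa}$ up to a logarithmic factor, where $\kappa=2$ for $d=2$ and $\kappa=\max\{1/2,(6-2\beta)/(d+3-2\beta)\}$ for $d\ge3$. For $d=1$ and large $N$ it lies between $N^{-10N}$ and $N^{-N/1300}$. Within this class of designs, the square-root rate of variation-based estimators can therefore be improved by a power of $N$ exactly when $d+2\beta<9$.

*Keywords:* Discrete measurements, Stochastic wave equation, Sequential design, Minimax lower bound, Leverage scores

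## 1 Introduction

We ask how accurately the wave speed $\vartheta$ in
$$\partial_{tt}^2u=\vartheta\Delta u+\dot W_\beta\quad\text{on }(0,\infty)\times\mathbb R^d,\qquad u(0,\cdot)=\partial_tu(0,\cdot)=0,\tag{1.1}$$
can be recovered from $N$ point evaluations when the statistician chooses the points. The Gaussian noise has covariance $\delta_0(t-s)|x-y|^{-\beta}$ with known $\beta\in(0,2\wedge d)$. Space-time white noise is included as the case $\beta=d=1$. The parameter ranges over a non-degenerate compact interval $\Theta\subset(0,\infty)$.

Tiepner, Trabs and Ziebell [16] observe (1.1) on an equidistant grid in the half-plane spanned by time and one spatial direction $\rho\in\mathbb S^{d-1}$. With $n$ locations and $m$ times, and under conditions on the mesh, their second-order variations give the rates $\sqrt n$, $\sqrt m$ and $\sqrt{nm}$. Each is the square root of the number of observations used. They prove optimality for observations at a single location, where $\vartheta$ is a scale parameter.

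Earlier work on discrete observations of the one-dimensional equation includes Markussen [12] and Assaad, Gamain and Tudor [1]. Liu and Lototsky [11] obtain the rate $N^{3/2}$ from $N$ Fourier modes observed continuously in time, and Ziebell [18] treats local measurements. For the heat equation, lower bounds on grids are due to Hildebrandt and Trabs [9].

The closest bound we know that holds over all designs is that of Castruccio [5]. For a class of stationary fields whose spectral density decays at the same power in every direction, he shows that $N$ fixed points carry information at most of order $N$ about the coefficients of its high-frequency expansion. The wave equation is outside this class, since its high-frequency spectrum concentrates on a cone that moves with $\vartheta$. Superpolynomial gains from sequential sampling are known for a different problem, the optimisation of a Brownian path [4, 8].

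We keep the model and the observation line of [16] and remove every other restriction on the design. A *sequential design* observes $Y_j=u(t_j,x_j\rho)$ for $j=1,\dots,N$, where $(t_j,x_j)\in(0,\infty)\times\mathbb R$ is a measurable function of $Y_1,\dots,Y_{j-1}$ and an independent random seed. Define
$$r_N=\inf\Big\{r>0:\ \text{some design and estimator satisfy }\sup_{\vartheta\in\Theta}\mathbb P_\vartheta(|\hat\vartheta-\vartheta|>r)\le\tfrac14\Big\}.$$
For $d\ge2$ we prove
$$(N\log^{10}N)^{-\kappa}\lesssim r_N\lesssim N^{-\kappa},\qquad
\kappa=\begin{cases}2,&d=2,\\[2pt] \max\Big\{\dfrac12,\dfrac{6-2\beta}{d+3-2\beta}\Big\},&d\ge3.\end{cases}\tag{1.2}$$
In particular, $\kappa=1$ for $d=3$. For $d=1$ and all large $N$ we prove
$$N^{-10N}\le r_N\le N^{-N/1300}.\tag{1.3}$$

If $d+2\beta\ge9$, no design on the line improves the rates of [16] by more than a factor $\log^5N$. If $d+2\beta<9$, which includes all $d\le5$, a better design gains at least a power of $N$.

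The upper bounds use sequential designs, exact observations and very fine spacings. We do not determine the best rate on a prescribed grid, or for designs that leave the line when $d\ge2$. The logarithmic gap in (1.2) and the constant in the exponent of (1.3) remain open.

Section 2 represents the field on the line as a mixture of one-dimensional waves. Sections 3 and 4 give the upper and lower bounds in (1.2), and Section 5 treats $d=1$. These sections explain the arguments, and Section 6 contains the full proofs.

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\beta,\Theta$ and on quantities declared fixed. They never depend on the design. We assume $N\ge3$ and set
$$H=1-\frac\beta2,\qquad \nu=\frac{d-3}2,\qquad \gamma=\frac{2H}{2H+1},\qquad L=\lceil\log N\rceil .$$
Let $\kappa_0=2$ for $d=2$ and $\kappa_0=(2H+1)/(2H+1+\nu)$ for $d\ge3$, so that $\kappa=\kappa_0\vee\frac12$. For a Hermitian matrix $A$ we write $A[\mu]=\mu^*A\mu$, and we compare matrices as quadratic forms. A vector $\mu$ attached to points $z_j$ is identified with the measure $\sum_j\mu_j\delta_{z_j}$. The Fourier transform is $\hat\mu(\zeta)=\int e^{\mathrm i\zeta\cdot z}\mu(\mathrm dz)$, and frequencies in the plane are written $\zeta=(\omega,\xi)$.

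## 2 The SPDE model

We write $u(t,x)$ for $u(t,x\rho)$ and work with the slowness $\sigma=\vartheta^{-1/2}\in S=[\sigma_-,\sigma_+]$. This changes estimation errors only by constant factors. For points $z_j=(t_j,x_j)$ and complex coefficients $\mu_j$, put
$$F_\mu(s,\omega,\xi)=\sum_j\mu_j\sin\big(\omega(t_j-s)_+\big)e^{\mathrm i\xi x_j},\qquad E_{\omega,\xi}[\mu]=\int_0^\infty|F_\mu(s,\omega,\xi)|^2\,\mathrm ds,$$
$$\Gamma_v=\int_0^\infty E_{\omega,v\omega}\,\omega^{-2H-1}\,\mathrm d\omega,\qquad \Sigma_p=\int_{\mathbb R}\Gamma_v\,p(\mathrm dv).$$
Since $\Gamma_{-v}=\overline{\Gamma_v}$, the matrix $\Sigma_p$ is real when $p$ is even.

**Proposition 2.1.** *The covariance matrix of $(u(z_j))_j$ is $\Sigma_{p_\sigma}$. For $d=1$ we have $p_\sigma=c\sigma^\beta(\delta_\sigma+\delta_{-\sigma})$. For $d\ge2$ the measure $p_\sigma$ has the density*
$$p_\sigma(v)=c\,\sigma^{\beta+2-d}(\sigma^2-v^2)^\nu\,\mathbf 1_{\{|v|<\sigma\}}.\tag{2.1}$$

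A plane wave crosses the line with an apparent slowness $v\in[-\sigma,\sigma]$, and the task is to estimate the endpoint of this range. Lee and Xiao [10] use a decomposition over directions to prove local nondeterminism for (1.1).

Let $B$ be a two-sided fractional Brownian motion with index $H$. For finitely supported real measures $\mathfrak m$ of mass zero, $\mathbb E(\int B\,\mathrm d\mathfrak m)^2=c\int|\hat{\mathfrak m}(\omega)|^2|\omega|^{-2H-1}\mathrm d\omega$. Hence, for real $\mu$,
$$\Gamma_v[\mu]=c\int_0^\infty\mathbb E\Big(\sum_{j:\,t_j>s}\mu_j\big(B(vx_j+t_j-s)-B(vx_j-t_j+s)\big)\Big)^2\mathrm ds.\tag{2.2}$$

Our designs operate near a fixed point $z_*=(t_*,x_*)$ with $t_*>0$. Set $U^\lambda(z)=\lambda^{-H}(u(z_*+\lambda z)-u(z_*))$.

**Lemma 2.2.** *On every finite subset of $\mathbb R^2$, the covariances of $U^\lambda$ converge as $\lambda\to0$, uniformly in $\sigma\in S$, to those of a centred Gaussian field $U$. For finitely supported real $\mu$ of mass zero,*
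$$\mathbb E\Big(\int U\,\mathrm d\mu\Big)^2=c\iint|\hat\mu(\omega,v\omega)|^2|\omega|^{-2H-1}\,\mathrm d\omega\,p_\sigma(\mathrm dv).\tag{2.3}$$
*For $d=1$ one may take $U(t,x)=c\sigma^{\beta/2}(B_1(t+\sigma x)+B_2(t-\sigma x))$ with independent copies $B_1,B_2$ of $B$.*

We also need a pilot estimator. At a single location the covariance is $\sigma^\beta$ times a known matrix, as noted in [16, Remark 2.2]. Whitening $m$ such observations gives a statistic with law $\sigma^\beta\chi^2_m$. Solving for $\sigma$ and projecting onto $S$ yields $\tilde\sigma_m$ with
$$\mathbb P_\sigma(|\tilde\sigma_m-\sigma|>y)\lesssim (my^2)^{-1}.\tag{2.4}$$

For the lower bounds we condition on the random seed and assume that no point is repeated. Neither step loses generality. The covariance matrices are then invertible, see Proposition 4.2 and Lemma 5.2. Given the past, $Y_j$ has the usual Gaussian conditional law at $z_j$. Thus $Y$ has the density
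$$f(y)=(2\pi)^{-N/2}(\det\Sigma)^{-1/2}\exp\big(-\tfrac12y^\top\Sigma^{-1}y\big),\tag{2.5}$$
where $\Sigma$ is evaluated at the points that the design selects along $y$. The standardised innovations are independent standard normal variables. Therefore $Y^\top\Sigma^{-1}Y$ has law $\chi^2_N$ under every design.

## 3 Sampling along light rays

Let $d\ge2$. To compare $\sigma$ with a trial value $\tau$ at resolution $\varepsilon$, we average temporal increments of order $d$ along a ray of slowness $\tau$. For $K\ge1$, set $h=\varepsilon/K$, $n=\lceil K^2\varepsilon^{-1/\kappa_0}\rceil$ and
$$\mu=\big(\delta_{(h,0)}-\delta_{(0,0)}\big)^{*d}*\Big(\frac1n\sum_{j=0}^{n-1}\delta_{(\tau j/n,\,-j/n)}\Big)^{*d}.\tag{3.1}$$
This measure has $O(n)$ atoms. It is a tapered delay-and-sum filter, as used in array processing [17]. Its response to the apparent slowness involves a power of the Fejér kernel and concentrates near $v=\tau$. The output is therefore small when $\tau$ lies outside the support of $p_\sigma$.

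**Proposition 3.1.** *Let $0<\varepsilon\le(1\wedge\sigma_-)/20$ and $V=h^{-2H}\mathbb E(\int U\,\mathrm d\mu)^2$. Then*
$$V\gtrsim K^{-1}\varepsilon^{\nu+1}\quad\text{if }\varepsilon\le\sigma-\tau\le10\varepsilon,\qquad\qquad V\lesssim K^{-2}\varepsilon^{\nu+1}\quad\text{if }\varepsilon\le\tau-\sigma\le10\varepsilon.$$

The choice of $n$ pushes the aliasing error below the signal $\varepsilon^{\nu+1}$ from the edge of the spectrum. Inserting the resulting test into a bisection with noisy answers, a classical device [3], gives the upper bound.

**Theorem 3.2.** *For $d\ge2$ and $\beta\in(0,2)$ we have $r_N\lesssim N^{-\kappa}$. The design uses $O(\log N)$ batches of observations.*

## 4 Lower bound for arbitrary designs

A bound on the Fisher information of every fixed design need not hold for sequential designs, because later points can react to the realised field. The next lemma reduces the sequential problem to a trace, which can be bounded one point set at a time.

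**Lemma 4.1.** *Let $p\ge0$ be even, integrable, compactly supported and bounded away from zero near the origin. Let $q$ be even with $|q|\le Mp$ for some $M<\infty$. Under any sequential design, the Fisher information at $r=0$ of the densities (2.5) with $\Sigma=\Sigma_{p+rq}$ is at most*
$$\int_{\{p>0\}}\frac{q(v)^2}{p(v)}\;\mathbb E\operatorname{tr}(\Sigma_p^{-1}\Gamma_v)\,\mathrm dv .$$

The trace is the leverage of the slowness $v$. Its integral against $p$ equals $N$. Our main estimate limits how far any design can concentrate it near the edge of the spectrum.

**Proposition 4.2.** *Fix $0<a\le1\le\bar a$. Let $|v|\le\bar a$ and $0<b\le1$. Let $p\ge0$ be even, integrable and compactly supported, with $p\ge1$ on $[-a,a]$ and $p\ge b$ on $[-|v|,|v|]$. For any $N$ distinct points of $(0,\infty)\times\mathbb R$, the matrix $\Sigma_p$ is invertible and*
$$\operatorname{tr}(\Sigma_p^{-1}\Gamma_v)\lesssim NL^9\,b^{-\gamma}.$$

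The points need not be separated or bounded. The proof has three parts.

1. A minimal spanning tree shows that each degree of freedom matters at only $O(L)$ dyadic frequencies.
2. Shifting the spatial frequency turns the trace into the derivative of a log-determinant. Averaging over shifts is the idea behind Nikolskii inequalities for exponential sums [2, 7], and log-determinant bounds are standard in sequential Gaussian sampling [15].
3. An uncertainty principle of Donoho–Stark type [6] bounds the eigenvalues in the determinant and produces the exponent $\gamma$.

**Theorem 4.3.** *Let $d\ge2$ and $\beta\in(0,2)$. For every sequential design and all $\sigma,\sigma+\varepsilon\in S$ with $0<\varepsilon\le1/2$, the laws of the observations satisfy*
$$\|\mathbb P_{\sigma+\varepsilon}-\mathbb P_\sigma\|_{\mathrm{TV}}^2\lesssim NL^9\,\varepsilon^{1/\kappa}\log(1/\varepsilon).$$
*Consequently, $r_N\gtrsim(N\log^{10}N)^{-\kappa}$.*

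**Remark 4.4.** The bound holds near every parameter value, even if the design is chosen with knowledge of the two hypotheses. It covers the grids of [16] for all mesh sizes.

## 5 The one-dimensional equation

For $d=1$ the field $U$ consists of two rough profiles that travel without changing shape. We first record a table of values of one profile. We then observe the field far away, where the current estimate predicts that the recorded piece will arrive. A bounded number of observations locates the piece that actually arrives to within a negative power of $N$. The same table serves at ever larger distances, so that each of order $N$ rounds gains a power of $N$.

**Theorem 5.1.** *Let $d=1$ and $\beta\in(0,1]$. For all large $N$,*
$$N^{-10N}\le r_N\le N^{-N/1300}.$$

The lower bound says that one observation cannot gain more than a power of $N$. It follows from the next lemma by integrating the maximised likelihood, as in Shtarkov [14].

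**Lemma 5.2.** *Let $d=1$ and let $\mathcal G\subset S$ be a grid with spacing $\varepsilon\le1/2$. For any set of at most $N$ distinct points of $(0,\infty)\times\mathbb R$, the matrices $\Sigma_{p_\sigma}$ are invertible. Moreover, $\mathcal G$ splits into $O(N^7\log(1/\varepsilon))$ classes such that $\Sigma_{p_{\sigma'}}\le(1+1/N)\Sigma_{p_\sigma}$ whenever $\sigma,\sigma'$ share a class.*

**Remark 5.3.** Sequential choice is necessary for a superpolynomial rate. For a fixed design, $\varepsilon=N^{-8}$ and large $N$, two grid values share a class. Their laws have Kullback–Leibler divergence $O(1/N)$, so the minimax error of the design is at least $cN^{-8}$.

## 6 Proofs and auxiliary results

Sections 6.1–6.4 follow the order of the main text. Three auxiliary lemmas are proved in Section 6.5.

### 6.1 Proofs for Section 2

**Proof of Proposition 2.1.** By [16, Proposition 2.1], $\mathbb E[u(t,x)u(t',x')]$ equals
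$$c\sigma^\beta\int_0^{t\wedge t'}\!\!\int_{\mathbb R^d}\cos\big(\sigma(x-x')\rho\cdot k\big)\sin((t-s)|k|)\sin((t'-s)|k|)\,|k|^{\beta-d-2}\,\mathrm dk\,\mathrm ds.$$
By symmetry, the cosine can be replaced by a complex exponential. In polar coordinates $k=\omega e$, the radial weight is $\omega^{\beta-3}=\omega^{-2H-1}$. The image of the surface measure under $e\mapsto\sigma\rho\cdot e$ is $\delta_\sigma+\delta_{-\sigma}$ for $d=1$. For $d\ge2$ it has the density $c\sigma^{2-d}(\sigma^2-v^2)^\nu$ on $(-\sigma,\sigma)$. ∎

**Proof of Lemma 2.2.** Apply (2.2) to a measure $\mu$ of mass zero placed at the points $z_*+\lambda z_j$, and divide by $\lambda^{2H}$. The integrand is bounded uniformly in $s$, $\lambda$ and $|v|\le\sigma_+$. Indeed, each difference $\delta_{z_*+\lambda z_j}-\delta_{z_*}$ contributes at most two increments of $B$ over intervals of length $O(\lambda)$. The integrand vanishes for $s>t_*+O(\lambda)$.

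For fixed $s<t_*$ and small $\lambda$, split the sum into its right and left endpoints. By self-similarity, the two rescaled parts have variances $c\int|\hat\mu(\omega,\pm v\omega)|^2|\omega|^{-2H-1}\mathrm d\omega$. Their covariance is $O((\lambda/(t_*-s))^{2-2H})$, uniformly in $v$. Dominated convergence and the evenness of $p_\sigma$ give (2.3), uniformly in $\sigma$. The description for $d=1$ follows from the form of $p_\sigma$. ∎

### 6.2 Proofs for Section 3

**Proof of Proposition 3.1.** By (2.3) and a change of variables,
$$V=c\int p_\sigma(v)\,Q\Big(\frac{|\tau-v|}h\Big)\mathrm dv,\qquad Q(y)=\int_{\mathbb R}\frac{|e^{\mathrm i\omega}-1|^{2d}}{|\omega|^{2H+1}}J_n(\omega y)\,\mathrm d\omega,$$
where $J_n(y)=\big(\sin(y/2)/(n\sin(y/2n))\big)^{2d}$. The function $J_n$ has period $2\pi n$. It satisfies $J_n\gtrsim1$ on $[-1,1]$ and $J_n(y)\lesssim(1+|y|)^{-2d}$ on $[-\pi n,\pi n]$.

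In particular, $Q\gtrsim1$ on $[0,1]$. If $\varepsilon\le\sigma-\tau\le10\varepsilon$, then $p_\sigma\asymp\varepsilon^\nu$ on $[\tau-h,\tau]$. Hence $V\gtrsim h\varepsilon^\nu$, which is the first claim.

For the second claim, split the integral defining $Q$ into periods of $J_n$. On the central period use $|e^{\mathrm i\omega}-1|\le|\omega|$. This gives
$$Q(y)\lesssim y^{2H-2d}+\frac1y\sum_{l\ge1}\min\Big\{1,\Big(\frac{y}{nl}\Big)^{2H+1}\Big\}\lesssim y^{2H-2d}+\min\Big\{\frac1n,\frac{y^{2H}}{n^{2H+1}}\Big\}.$$
If $\varepsilon\le\tau-\sigma\le10\varepsilon$ and $|v|<\sigma$, then $\varepsilon+\sigma-|v|\le|\tau-v|\lesssim1$. Therefore
$$V\lesssim h^{2d-2H}\int_0^\infty y^\nu(\varepsilon+y)^{2H-2d}\,\mathrm dy+\min\{n^{-1},h^{-2H}n^{-2H-1}\}.$$
Since $2d-2H>\max\{2,\nu+1\}$, the first term is $O(K^{-2}\varepsilon^{\nu+1})$. The second has the same bound by the choice of $n$. Here we use the first entry of the minimum for $d=2$ and the second for $d\ge3$. ∎

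**Proof of Theorem 3.2.** By (2.4), $r_N\lesssim N^{-1/2}$. It remains to prove $r_N\lesssim N^{-\kappa_0}$.

For given $N$, the procedure below can use only finitely many measures (3.1). By Lemma 2.2 we may choose $\lambda$, independently of $\sigma$, so small that Proposition 3.1 holds for all of them with $U^\lambda$ in place of $U$, after changing the constants by a factor two.

Accept $\tau$ if $h^{-2H}(\int U^\lambda\mathrm d\mu)^2>K^{-3/2}\varepsilon^{\nu+1}$. Call it an error to reject when $\varepsilon\le\sigma-\tau\le10\varepsilon$, or to accept when $\varepsilon\le\tau-\sigma\le10\varepsilon$. The bound on a Gaussian density and Markov's inequality show that an error has probability $O(K^{-1/4})$.

Let $\varepsilon_i=2^{-i}(1\wedge\sigma_-)/20$ for $0\le i\le I$. Rounding a pilot of bounded size gives $\sigma_0\in\varepsilon_0\mathbb Z$ with $|\sigma_0-\sigma|\le2\varepsilon_0$ with probability at least $7/8$. At stage $i\ge1$, test every $\tau\in\varepsilon_i\mathbb Z$ with $|\tau-\sigma_{i-1}|\le6\varepsilon_i$, using $\varepsilon=\varepsilon_i$ and $K=K_i=K_*(I-i+1)^8$. Let $\sigma_i$ be the largest accepted value, or $\sigma_{i-1}$ if there is none.

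For fixed $\sigma$, at most $21$ points of $\varepsilon_i\mathbb Z$ lie within $10\varepsilon_i$ of $\sigma$, and these points are deterministic. A union bound over the possible tests at these points shows that none errs, except with probability $O(\sum_iK_i^{-1/4})$. This is at most $1/8$ for a large constant $K_*$.

Suppose that no such test errs and that $|\sigma_{i-1}-\sigma|\le4\varepsilon_i$. All values tested at stage $i$ are then within $10\varepsilon_i$ of $\sigma$. The grid point in $(\sigma-2\varepsilon_i,\sigma-\varepsilon_i]$ is tested and accepted, and no value above $\sigma+\varepsilon_i$ is accepted. Hence $|\sigma_i-\sigma|\le2\varepsilon_i$. By induction, $|\sigma_I-\sigma|\le2\varepsilon_I$ with probability at least $3/4$.

The number of observations is $O(\sum_iK_i^2\varepsilon_i^{-1/\kappa_0})=O(\varepsilon_I^{-1/\kappa_0})$. We can thus take $\varepsilon_I\asymp N^{-\kappa_0}$. ∎

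### 6.3 Proofs for Section 4

**Proof of Lemma 4.1.** For every point set, $-M\Sigma_p\le\Sigma_q\le M\Sigma_p$. For $|r|\le1/(4M)$, the first two $r$-derivatives of the density are therefore bounded by $C_{N,M}f(y)\exp(y^\top\Sigma_p^{-1}y/4)$, where $f$ is the density at $r=0$. This function is integrable because $Y^\top\Sigma_p^{-1}Y$ has law $\chi_N^2$. We may thus differentiate twice under the integral.

Put $X=\Sigma_p^{-1}Y$. The score has mean zero, so
$$\mathbb E\,\Sigma_q[X]=\mathbb E\operatorname{tr}(\Sigma_p^{-1}\Sigma_q).\tag{6.1}$$
The information is minus the expected second derivative of the log-density, namely
$$\mathbb E\big[X^\top\Sigma_q\Sigma_p^{-1}\Sigma_qX\big]-\tfrac12\mathbb E\operatorname{tr}\big((\Sigma_p^{-1}\Sigma_q)^2\big).$$
The Cauchy–Schwarz inequality gives $|x^\top\Sigma_qx'|^2\le\Sigma_{q^2/p}[x]\,\Sigma_p[x']$ for all $x,x'$. Hence $\Sigma_q\Sigma_p^{-1}\Sigma_q\le\Sigma_{q^2/p}$, and the information is at most $\mathbb E\,\Sigma_{q^2/p}[X]$. Since $q^2/p\le M^2p$, we can apply (6.1) with $q^2/p$ in place of $q$. ∎

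For the next proof we introduce the odd reflection of $\mu$ at time $s$,
$$\mu^s=\sum_{j:\,t_j>s}\mu_j\big(\delta_{(t_j,x_j)}-\delta_{(2s-t_j,x_j)}\big),\qquad|\widehat{\mu^s}(\omega,\xi)|=2|F_\mu(s,|\omega|,\xi)|.\tag{6.2}$$

**Proof of Proposition 4.2.** By conjugation we may assume $v\ge0$. Write $\Sigma_0=\int_{-a}^a\Gamma_{v'}\mathrm dv'$, so that $\Sigma_0\le\Sigma_p$. A change of variables gives
$$\Sigma_p=\int_0^\infty\!\!\int_{\mathbb R}p(\xi/\omega)\,E_{\omega,\xi}\,\omega^{-2H-2}\,\mathrm d\xi\,\mathrm d\omega.\tag{6.3}$$

*Step 1 (A spanning tree).* Form the complete graph on the points with Euclidean edge lengths. Add a root, joined to each $z_j$ by an edge of length $t_j$, and take a minimal spanning tree. Let $z_j'$ be the parent of $z_j$, with $z_j'=(0,x_j)$ if the parent is the root. Put $\ell_j=|z_j-z_j'|$ and $e_j=\delta_{z_j}-\delta_{z_j'}$. Let $T_j$ consist of $z_j$ and its descendants, and set $m_j=\mu(T_j)$. Then $\mu=\sum_jm_je_j$ up to atoms at time zero, which do not affect $F_\mu$.

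By minimality, every edge leaving $T_j$ has length at least $\ell_j$. So $T_j$ is at distance at least $\ell_j$ from the other points, and its smallest time $\underline t_j$ is at least $\ell_j$. It follows that every edge on the path from a point $z_i$ to the root has length at most $t_i$. Hence $t_j\le N\underline t_j$. We claim that
$$t_j\ell_j^{2H}|m_j|^2\lesssim N^6\,\Sigma_0[\mu].\tag{6.4}$$

Let $\phi$ be the indicator of the $\ell_j/4$-neighbourhood of $T_j$, smoothed with a mollifier of radius $\ell_j/8$. This neighbourhood has area $O(N\ell_j^2)$, so $\int|\hat\phi(\zeta)||\zeta|^H\mathrm d\zeta\lesssim N\ell_j^{-H}$. For $s<\underline t_j/2$, all atoms of $\mu^s$ outside $T_j$ are at distance at least $\ell_j/2$ from $T_j$. Thus $m_j=\int\phi\,\mathrm d\mu^s$. Fourier inversion and Lemma 6.2, with $k=2N$ and $K=4|\zeta|/a$, give
$$|m_j|^2\lesssim N^{2H+3}\ell_j^{-2H}\int_{|\xi|\le a|\omega|}|\widehat{\mu^s}(\omega,\xi)|^2|\omega|^{-2H-2}\,\mathrm d\xi\,\mathrm d\omega.$$
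Integrating over $0<s<\underline t_j/2$ and using (6.2) and (6.3) proves (6.4). In particular, $\Sigma_p$ is invertible.

*Step 2 (Dyadic frequencies).* For $R\in2^{\mathbb Z}$, let $\Gamma_{v,R}$ be the part of $\Gamma_v$ with $\omega\in[R,2R]$. Set $C_1=5/\min\{H,1-H\}$. Call $j$ *active* at $R$ if $N^{-C_1}\le R\ell_j\le N^{C_1}$, and let $N_R$ be the number of active indices. Define
$$\epsilon_R=N^9\sum_{j\text{ inactive}}\min\{(R\ell_j)^{2-2H},(R\ell_j)^{-2H}\}.$$
Then $\sum_RN_R\lesssim NL$, and summing geometric series gives $\sum_R\epsilon_R\lesssim1$. It therefore suffices to prove
$$\operatorname{tr}(\Sigma_p^{-1}\Gamma_{v,R})\lesssim N_RL^8b^{-\gamma}+N\epsilon_R.\tag{6.5}$$
Dilating all points by $R$ leaves the tree unchanged and reduces (6.5) to the case $R=1$.

Let $J\mu=\sum_{j\text{ active}}m_je_j$, regarded as a vector on the list of the $n=2N_1$ endpoints of the active edges. Let $\mu'$ be the corresponding sum over the inactive edges. For $|\xi|\le\bar a\omega$ we have $E_{\omega,\xi}[e_j]\lesssim t_j\min\{1,\omega\ell_j\}^2$, because both endpoints have time at most $2t_j$. By (6.4) and the Cauchy–Schwarz inequality,
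$$E_{\omega,\xi}[\mu']\lesssim N^7\,\Sigma_0[\mu]\sum_{j\text{ inactive}}\ell_j^{-2H}\min\{1,\omega\ell_j\}^2\le(1+\omega/N)^2\,\epsilon_1\,\Sigma_0[\mu].\tag{6.6}$$

Let $D$ and $G$ be the forms of Lemma 6.3 on the list of $n$ endpoints, with $\eta=N^{-3C_1-7}$. Active indices satisfy $t_j\ge\ell_j\ge N^{-C_1}$. So (6.4) gives, for the norm in that lemma,
$$\eta\|J\mu\|_*^2\lesssim\Sigma_0[\mu].\tag{6.7}$$
Put $G_\tau=\int_1^2E_{\omega,v\omega+\tau}\,\mathrm d\omega$ on the same list. By (6.6), $\Gamma_{v,1}\lesssim J^*G_0J+\epsilon_1\Sigma_p$. It remains to bound $\operatorname{tr}(\Sigma_p^{-1}J^*G_0J)$ when $n>0$.

*Step 3 (Shifting the spatial frequency).* For $0\le\tau\le a$, define
$$A_\tau=D+b\int_0^\tau G_{\tau'}\,\mathrm d\tau',\qquad J_\tau=\operatorname{diag}(e^{-\mathrm i\tau x_i})_{i\le n}\,J,$$
where $x_i$ runs over the spatial coordinates in the list. The diagonal factor replaces $\xi$ by $\xi-\tau$ in $E_{\omega,\xi}$. Hence $J_\tau^*G_\tau J_\tau=J^*G_0J$ and
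$$A_\tau[J_\tau\mu]\le\int_2^\infty\!\!\int_{|\xi|\le a\omega}E_{\omega,\xi}[J\mu]\,w(\omega)\,\mathrm d\xi\,\mathrm d\omega+\eta\|J\mu\|_*^2+b\int_{-a}^0G_{\tau'}[J\mu]\,\mathrm d\tau',$$
where $w(\omega)=\omega^{-2H-2}(1+\omega/N)^{-2}$. In the last term $\xi/\omega\in[-a,v]$, and there $p\ge b$. Use $E_{\omega,\xi}[J\mu]\le2E_{\omega,\xi}[\mu]+2E_{\omega,\xi}[\mu']$ together with (6.3), (6.6) and (6.7). This gives $J_\tau^*A_\tau J_\tau\lesssim\Sigma_p$, or equivalently $J_\tau\Sigma_p^{-1}J_\tau^*\lesssim A_\tau^{-1}$. Therefore
$$\operatorname{tr}(\Sigma_p^{-1}J^*G_0J)\lesssim\operatorname{tr}(A_\tau^{-1}G_\tau)=\frac1b\frac{\mathrm d}{\mathrm d\tau}\log\det A_\tau .$$
Integrate over $\tau\in[0,a]$. Since $A_0=D$ and $A_a\le D+bG$, Lemma 6.3 yields
$$\operatorname{tr}(\Sigma_p^{-1}J^*G_0J)\lesssim\frac1b\int_0^\infty\log\Big(1+Cb\Big(\frac{L^8n}y\Big)^{2H+1}\Big)\mathrm dy\lesssim nL^8\,b^{\frac1{2H+1}-1}.$$
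The last exponent is $-\gamma$, which proves (6.5). ∎

**Proof of Theorem 4.3.** Write $p=p_\sigma$, $p'=p_{\sigma+\varepsilon}$ and $p^{(r)}=(1-r)p+rp'$ for $0<r<1$. Put $r_*=r\wedge(1-r)$ and $y=\sigma+\varepsilon-|v|$, and consider only $v$ with $y>0$.

With $a=1\wedge(\sigma_-/2)$, formula (2.1) gives $p^{(r)}\gtrsim1$ on $[-a,a]$ and $p^{(r)}\gtrsim ry^{\nu_+}$ on $[-|v|,|v|]$. Also $p^{(r)}\ge r_*(p+p')$. Apply Lemma 4.1 with $q=p'-p$, and Proposition 4.2 to a constant multiple of $p^{(r)}$. The information along the path satisfies
$$I(r)\lesssim r_*^{-1-\gamma}NL^9\mathcal J,\qquad\mathcal J=\int\frac{(p'-p)^2}{p+p'}\,y^{-\gamma\nu_+}\,\mathrm dv.$$

Note that $1+\nu-\gamma\nu_+=1/\kappa_0$. On $\{y<2\varepsilon\}$, bound the fraction by $p+p'$. This region contributes $O(\varepsilon^{1/\kappa_0})$. On $\{y\ge2\varepsilon\}$ we have $|p'-p|\lesssim\varepsilon y^{\nu-1}$ and $p'\asymp y^\nu$. Thus
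$$\mathcal J\lesssim\varepsilon^{1/\kappa_0}+\varepsilon^2\int_{2\varepsilon}^{1+\sigma_+}y^{1/\kappa_0-3}\,\mathrm dy\lesssim\varepsilon^{1/\kappa}\log(1/\varepsilon).$$
The total variation distance is at most $\frac12\int_0^1\sqrt{I(r)}\,\mathrm dr$. Since $\gamma<1$, the function $r_*^{-(1+\gamma)/2}$ is integrable, and the first claim follows.

For $\varepsilon=c(N\log^{10}N)^{-\kappa}$ with $c$ small, the distance is less than $1/2$. No estimator can then have error below $\varepsilon/2$ with probability at least $3/4$ under both laws. ∎

### 6.4 Proofs for Section 5

Throughout this subsection $d=1$, so $1/2\le H<1$.

**Proof of Lemma 5.2.** Let $\mu\ne0$ be real. For $s$ just below the largest time in its support, the contributing intervals in (2.2) are disjoint. Lemma 6.1 then gives $\Gamma_\sigma[\mu]>0$, which proves invertibility.

*Step 1 (The classes).* Let $s_{jk}(v)=(t_j+t_k+v(x_j-x_k))/2$. Consider all differences between members of $\{0\}\cup\{s_{jk}\}$, together with the function $v\mapsto v$. These are $O(N^4)$ affine functions of $v$. Let $\delta=cN^{-3}$. For each non-constant function, with root $v_0$, cut $S$ at the points $v_0\pm(\varepsilon/2)e^{i\delta}$, $i\ge0$. At most $O(\delta^{-1}\log(1/\varepsilon))$ of these points lie in $S$, and at most one grid value satisfies $|v-v_0|<\varepsilon/2$.

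We obtain $O(N^7\log(1/\varepsilon))$ classes. If $v,v'$ share a class, each affine function changes between them by a factor in $[e^{-\delta},e^\delta]$.

*Step 2 (Matching the endpoints).* For such $v,v'$ there is an increasing piecewise linear bijection $\psi$ of $\mathbb R$, with slopes in $[e^{-\delta},e^\delta]$, such that $\psi(0)=0$ and $\psi(s_{jk}(v))=s_{jk}(v')$. It fixes every $t_j=s_{jj}$. The endpoints $a_j^\pm=vx_j\pm(t_j-s)$ in (2.2) satisfy
$$a_j^+-a_k^-=2(s_{jk}-s),\qquad a_j^+-a_k^+=2(s_{j1}-s_{k1}),\qquad a_j^--a_k^-=2(s_{1k}-s_{1j}).$$
So the endpoints at $(v',\psi(s))$ are the image of those at $(v,s)$ under an increasing piecewise linear map with slopes in $[e^{-\delta},e^\delta]$.

*Step 3 (Comparing variances).* Write the random variable in (2.2) as $\sum_lM_lB(I_l)$. Here $B(I_l)$ denotes the increment over $I_l$, and the $I_l$ are the at most $2N$ gaps between consecutive endpoints. The coefficients $M_l$ are the same in both configurations. For $H>1/2$,
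$$\mathbb E[B(I_l)B(I_m)]=c\int_{I_l}\int_{I_m}|y-y'|^{2H-2}\,\mathrm dy\,\mathrm dy',$$
and for $H=1/2$ this covariance is $|I_l|\mathbf 1_{\{l=m\}}$. In both cases it changes by a factor $1+O(\delta)$. The variance therefore changes by $O(\delta(\sum_l|M_l||I_l|^H)^2)$. By Lemma 6.1, this is a relative change of $O(\delta N^2)$.

Substituting $s\mapsto\psi(s)$ gives $\Gamma_{v'}[\mu]=(1+O(\delta N^2))\Gamma_v[\mu]$. The prefactor $\sigma^\beta$ changes by a factor $1+O(\delta)$. Choosing $c$ small completes the proof. ∎

**Proof of Theorem 5.1.**

*Step 1 (Lower bound).* Let $\mathcal G=S\cap\varepsilon\mathbb Z$ with $\varepsilon=N^{-9N}$. Lemma 5.2 gives at most $P\lesssim N^8\log N$ classes for any point set. Let $f_{\sigma,j}$ be the density of the first $j$ observations, and let $q_{\sigma,j}=f_{\sigma,j}/f_{\sigma,j-1}$. Write $Q_{\sigma,j}$ for the quadratic form $y^\top\Sigma^{-1}y$ in $f_{\sigma,j}$. It is non-decreasing in $j$.

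Fix $y_1,\dots,y_{j-1}$. This fixes the first $j$ points and hence the classes. If $\sigma,\sigma'$ share a class and $Q_{\sigma,j}\le4N$, then $|\log(f_{\sigma,i}/f_{\sigma',i})|\le\frac12+2$ for $i\in\{j-1,j\}$. Thus $q_{\sigma,j}\le e^5q_{\sigma',j}$. Choosing one representative from each class gives
$$\int\max_{\sigma\in\mathcal G}q_{\sigma,j}\mathbf 1_{\{Q_{\sigma,j}\le4N\}}\,\mathrm dy_j\le e^5P.$$
For any estimator, the events $\{|\hat\sigma-\sigma|<\varepsilon/2\}$, $\sigma\in\mathcal G$, are disjoint. Integrating successively over $y_N,\dots,y_1$ therefore yields
$$\sum_{\sigma\in\mathcal G}\mathbb P_\sigma\big(|\hat\sigma-\sigma|<\varepsilon/2,\ Q_{\sigma,N}\le4N\big)\le\int\prod_{j=1}^N\max_{\sigma\in\mathcal G}q_{\sigma,j}\mathbf 1_{\{Q_{\sigma,j}\le4N\}}\,\mathrm dy\le(e^5P)^N.$$
By Markov's inequality, $\mathbb P_\sigma(Q_{\sigma,N}>4N)\le1/4$. If the error were below $\varepsilon/2$ with probability at least $3/4$ for every $\sigma$, the left side would be at least $|\mathcal G|/2\gtrsim N^{9N}$. This is impossible for large $N$. Hence $r_N\gtrsim N^{-9N}$.

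*Step 2 (The design).* Put $\varepsilon_0=N^{-1/3}$, $q=N^{-1/14}$, $\varepsilon_i=\varepsilon_0q^i$ and $I=\lfloor N/90\rfloor$. Round the pilot $\tilde\sigma_{\lfloor N/2\rfloor}$ to $\sigma_0\in\varepsilon_0\mathbb Z$. By (2.4), $|\sigma_0-\sigma|\le\varepsilon_0$ with probability $1-O(N^{-1/3})$.

For a trial slowness $\tau$ and a point $z\in\mathbb R^2$, define
$$\Phi_\tau(z)=\Big(U^\lambda\big(z+\tfrac{3l}2(1,\tau^{-1})\big)-U^\lambda(z)\Big)_{l=1}^{28}.$$
This vector costs $29$ observations. Record the table of all $\Phi_{\sigma_0}((y,0))$ with $y\in\varepsilon_0\mathbb Z\cap[-1,1]$.

In round $i=0,\dots,I-1$, observe $\Phi_{\sigma_i}(z_i)$ at $z_i=\varepsilon_i^{-1}(\sigma_i,-1)$. Let $\hat y_i$ index the nearest table entry. Obtain $\sigma_{i+1}$ by rounding $\sigma_i-\varepsilon_i\hat y_i$ to $\varepsilon_{i+1}\mathbb Z$.

For large $N$, the total cost is at most $N/2+N/3+O(N^{1/3})\le N$. Every possible $\sigma_i$ is within $O(\varepsilon_0)$ of $S$, and only finitely many points can occur. By Lemma 2.2, the covariance bounds below, derived for $U$, hold for $U^\lambda$ with one sufficiently small $\lambda$ that does not depend on $\sigma$.

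*Step 3 (One round).* Fix deterministic candidates $\sigma_0\in\varepsilon_0\mathbb Z$ and $\sigma_i\in\varepsilon_i\mathbb Z$ within $\varepsilon_0$ and $\varepsilon_i$ of $\sigma$, respectively. There are at most nine such pairs. Put $y_i=(\sigma_i-\sigma)/\varepsilon_i\in[-1,1]$, which is the value of $t+\sigma x$ at $z_i$.

A displacement by $\frac{3l}2(1,\tau^{-1})$ changes $t+\sigma x$ by $3l+O(|\tau-\sigma|)$ and changes $t-\sigma x$ by $O(|\tau-\sigma|)$. Let $\varphi(y)=(B_1(y+3l)-B_1(y))_{l=1}^{28}$. In the limit field,
$$\Delta(y):=\Phi_{\sigma_0}((y,0))-\Phi_{\sigma_i}(z_i)=c\sigma^{\beta/2}\big(\varphi(y)-\varphi(y_i)\big)+Z(y),\qquad\|Z(y)\|_{L^2}\lesssim\varepsilon_0^H\le N^{-1/6}.$$
For the table index $y$ closest to $y_i$, we get $\|\Delta(y)\|_{L^2}\lesssim N^{-1/6}$. The Gaussian tail bound gives $\mathbb P(|\Delta(y)|>N^{-1/7})\lesssim N^{-2}$.

Now let $|y-y_i|>q/2$. The intervals between $y+3l$ and $y_i+3l$, for $0\le l\le28$, are disjoint. By Lemma 6.1, the covariance matrix of $\varphi(y)-\varphi(y_i)$ is at least $cq^2$ times the identity. The same holds for $\Delta(y)$, since $N^{-1/6}=o(q)$. Bounding the Gaussian density gives
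$$\mathbb P(|\Delta(y)|\le N^{-1/7})\lesssim(N^{-1/7}/q)^{28}=N^{-2}.$$

*Step 4 (Conclusion).* Take a union bound over rounds, candidate pairs and table entries. Outside an event of probability $O(N^{-2/3})$, every candidate pair in every round yields $|\hat y_i-y_i|\le q/2$. Since $\sigma=\sigma_i-\varepsilon_iy_i$, this implies $|\sigma_{i+1}-\sigma|\le\varepsilon_{i+1}$. By induction,
$$|\sigma_I-\sigma|\le N^{-1/3-I/14}\le N^{-N/1260}$$
with probability $1-O(N^{-1/3})$, uniformly in $\sigma$. ∎

### 6.5 Auxiliary results

The first lemma is a form of the local nondeterminism of fractional Brownian motion, which goes back to Pitt [13].

**Lemma 6.1.** *Let $\mathfrak m$ be a finitely supported real measure on $\mathbb R$ of mass zero. If $\mathfrak m((-\infty,y])=M$ for all $y$ in a bounded open interval $I$, then $\mathbb E(\int B\,\mathrm d\mathfrak m)^2\gtrsim M^2|I|^{2H}$.*

*Proof.* Rescale a fixed smooth probability density to a density $\phi$ supported in $I$. Then $M=\int\mathfrak m((-\infty,y])\phi(y)\,\mathrm dy$. By Plancherel's identity and the Cauchy–Schwarz inequality,
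$$M^2\lesssim\int|\hat{\mathfrak m}|^2|\omega|^{-2H-1}\mathrm d\omega\int|\hat\phi|^2|\omega|^{2H-1}\mathrm d\omega.$$
The last integral equals $c|I|^{-2H}$. ∎

**Lemma 6.2.** *Fix $a\in(0,1]$. Let $\mathfrak m$ be a complex measure on $\mathbb R^2$ consisting of at most $k$ atoms. For $K>0$ and $|\zeta|\le aK/4$,*
$$|\hat{\mathfrak m}(\zeta)|^2\lesssim k^{2H+1}K^{2H}\int_{|\omega|\ge K,\ |\xi|\le a|\omega|}\frac{|\hat{\mathfrak m}(\omega,\xi)|^2}{|\omega|^{2H+2}(1+|\omega|/(kK))^2}\,\mathrm d\xi\,\mathrm d\omega.$$

*Proof.* For $|v|\le a/4$, the function $f(\omega)=\hat{\mathfrak m}(\zeta+(\omega,v\omega))$ is the Fourier transform of a measure on $\mathbb R$ with at most $k$ atoms. Convolve that measure with a mollifier supported in $[-h,h]$, where $h=1/(4kK)$, and call the result $g$. Its support has length at most $2kh$. Hence
$$|f(0)|^2\le\|\hat g\|_\infty^2\le\|g\|_1^2\le2kh\|g\|_2^2=\frac{\|\hat g\|_2^2}{4\pi K}.$$
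In particular, $[-2K,2K]$ carries at most the fraction $1/\pi$ of $\|\hat g\|_2^2$. The rapid decay of the mollifier's transform now gives
$$|f(0)|^2\lesssim\frac1K\int_{|\omega|>2K}|\hat g|^2\,\mathrm d\omega\lesssim\frac1K\int_{|\omega|>2K}\frac{|f(\omega)|^2}{|h\omega|^{2H+1}(1+h|\omega|)^2}\,\mathrm d\omega.$$
Average over $v$ and substitute $\xi=v\omega$. The points $\zeta+(\omega,\xi)$ lie in the stated region, and their first coordinate is comparable to $\omega$. ∎

**Lemma 6.3.** *Fix $0<a\le1\le\bar a$ and $C_0>0$, and put $\eta=N^{-C_0}$. Take any list of $n\le2N$ points with $t_i\ge0$, allowing repetitions. With $w(\omega)=\omega^{-2H-2}(1+\omega/N)^{-2}$ and $\|\mu\|_*^2=\sum_i(1+t_i)|\mu_i|^2$, define*
$$G[\mu]=\int_1^2\!\!\int_{|\xi|\le3\bar a}E_{\omega,\xi}[\mu]\,\mathrm d\xi\,\mathrm d\omega,\qquad D[\mu]=\int_2^\infty\!\!\int_{|\xi|\le a\omega/2}E_{\omega,\xi}[\mu]\,w(\omega)\,\mathrm d\xi\,\mathrm d\omega+\eta\|\mu\|_*^2.$$
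*Then the $i$-th largest eigenvalue of $D^{-1}G$ is $O((L^8n/i)^{2H+1})$.*

*Proof.* We show that for each $1\le k\le n$ there is a subspace on which
$$G\lesssim(L^3+k^{2H+1})D.\tag{6.8}$$
Its codimension is at most $CL^8n/k$, and it is the whole space when $k=n$. The min-max principle with $k=n\wedge\lceil2CL^8n/i\rceil$ then proves the lemma.

*Step 1 (Localisation).* Choose a real even Schwartz function $W_0$ such that $\hat W_0=1$ on $[-3\bar a,3\bar a]$, $\operatorname{supp}\hat W_0\subset[-C_2,C_2]$ and $|W_0(t)|\lesssim e^{-|t|^{1/2}}$. Taking $\hat W_0$ to be a Gevrey cutoff of order $3/2$ achieves this. Put $W(t,x)=W_0(t)W_0(x)$, $K=8C_2/a$ and $\Lambda=L^3$.

The function $W*\mu^s$ is odd about $t=s$. By (6.2) and Plancherel's identity,
$$G[\mu]\lesssim\int_0^\infty\!\!\int_{\{t>s\}}|W*\mu^s(z)|^2\,\mathrm dz\,\mathrm ds,\qquad z=(t,x).\tag{6.9}$$

*Step 2 (The layer $s<t<s+2\Lambda$).* Fix $r=t-s$ and put $\psi(y)=W_0(r-y)-W_0(r+y)$. Then $\psi(0)=0$ and
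$$W*\mu^s(s+r,x)=\sum_i\mu_i\,\psi((t_i-s)_+)\,W_0(x-x_i).$$
For any $\omega>0$, variation of constants gives
$$\sum_i\mu_i\psi((t_i-s)_+)e^{\mathrm i\xi x_i}=\frac{\psi'(0)}\omega F_\mu(s,\omega,\xi)+\frac1\omega\int_0^\infty(\psi''+\omega^2\psi)(y)\,F_\mu(s+y,\omega,\xi)\,\mathrm dy.$$
By Minkowski's inequality, the squared $L^2(\mathrm ds)$-norm of the left side is $O(E_{\omega,\xi}[\mu])$, uniformly in $r$ and $\omega\in[K,2K]$. Apply Plancherel's identity in $x$, where only $|\xi|\le C_2\le a\omega/2$ occurs, and average over $\omega\in[K,2K]$. Integrating over $r$ shows that the layer contributes $O(\Lambda D[\mu])$ to (6.9).

*Step 3 (Distant atoms).* Tile the plane by unit squares. For a square $Q$, let $\mu_Q$ be the part of $\mu$ within distance $\Lambda$ of $Q$. Call $Q$ *crowded* if more than $k$ points of the list lie within that distance. There are $O(\Lambda^2n/k)$ crowded squares, and none if $k=n$.

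Let $e(s,z)$ be the sum of $|\mu_i||W(z-z')|$ over the original and reflected atoms $z'$ of $\mu^s$ with $|z-z'|>\Lambda$. Point $i$ contributes only while $s<t_i$. Hence
$$\iint e(s,z)^2\,\mathrm dz\,\mathrm ds\lesssim n\,e^{-L^{3/2}}\sum_it_i|\mu_i|^2\lesssim\eta\|\mu\|_*^2.\tag{6.10}$$
If $z\in Q$ and $t\ge s+2\Lambda$, then $\mu_Q$ is part of $\mu^s$, and the other atoms of $\mu^s$ are farther than $\Lambda$ from $z$. The Fourier transforms of the measures $W(z-\cdot)\mu_Q$ and $W(z-\cdot)\mu^s$ then differ by at most $e(s,z)$ at every frequency.

*Step 4 (Squares that are not crowded).* Apply Lemma 6.2 to $W(z-\cdot)\mu_Q$, with $\zeta=0$ and with $a/4$ in place of $a$. Let $\mathcal C=\{|\omega|\ge K,\ |\xi|\le a|\omega|/4\}$. Since $kK\lesssim N$, we obtain for $z\in Q$ with $t\ge s+2\Lambda$
$$|W*\mu^s(z)|^2\lesssim k^{2H+1}\Big(\int_{\mathcal C}\big|\widehat{W(z-\cdot)\mu^s}(\zeta)\big|^2w(|\omega|)\,\mathrm d\zeta+e(s,z)^2\Big).$$
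Plancherel's identity in $z$ gives
$$\int_{\mathbb R^2}\big|\widehat{W(z-\cdot)\mu^s}(\zeta)\big|^2\mathrm dz=c\int|\hat W(\zeta')|^2\,|\widehat{\mu^s}(\zeta+\zeta')|^2\,\mathrm d\zeta'.$$
By the choice of $K$, the set $\mathcal C+\operatorname{supp}\hat W$ lies in $\{|\omega|\ge2,\ |\xi|\le a|\omega|/2\}$, and the shift changes $w$ by a bounded factor. By (6.2) and (6.10), these squares contribute $O(k^{2H+1}D[\mu])$ to (6.9).

*Step 5 (Crowded squares).* For each crowded $Q$, require all derivatives of $W*\mu_Q$ of order less than $L$ to vanish at the centre of $Q$. These are $O(L^2\Lambda^2n/k)=O(L^8n/k)$ linear conditions on $\mu$, and they do not depend on $s$.

As $\hat W$ has compact support, $\|\partial^\alpha W\|_\infty\le C^{1+|\alpha|}$. Taylor's theorem gives $\sup_Q|W*\mu_Q|\lesssim(C^L/L!)\sum_i|\mu_i|$, where the sum runs over the points of $\mu_Q$. For each such point $i$, the range of $s$ in which $Q$ contributes to (6.9) has length at most $t_i+\Lambda+1$. Each point belongs to $O(\Lambda^2)$ of the measures $\mu_Q$. Apart from (6.10), the crowded squares therefore contribute at most
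$$C\,n\Lambda^3(C^L/L!)^2\|\mu\|_*^2\lesssim\eta\|\mu\|_*^2.$$
Adding the contributions of Steps 2, 4 and 5 proves (6.8). ∎
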